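# An Elementary Proof that the Kernel Stein Discrepancy Separates Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Chwialkowski, Strathmann and Gretton (2016): for a $C_0$-universal kernel, and under two moment conditions, the kernel Stein discrepancy vanishes exactly when the sample and target densities agree. The proof applies the fundamental theorem of calculus along lines and then approximates one bump function. It needs no Bochner integral, closed form, divergence theorem or injectivity theorem for kernel embeddings. Stein's identity is proved along the way, with no regularity of the boundary and no decay of the densities. First moments suffice in place of the original second moments, and an example shows that the moment of the score difference cannot be lowered further.

## 1 Introduction

A goodness-of-fit test asks whether observations with density $q$ could have come from a target density $p$. Chwialkowski et al. (2016) and Liu et al. (2016) independently based such a test on the kernel Stein discrepancy, which combines the sample quality measure of Gorham and Mackey (2015) with the function class of Oates et al. (2017). The test is consistent only if the discrepancy is positive when $p\ne q$. This separation property is the main theorem of Chwialkowski et al. (their Theorem 2.2).

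The original proof writes the discrepancy as the norm of a Bochner integral in a reproducing kernel Hilbert space (RKHS). Stein's identity turns this integral into the kernel embedding of the score difference $\nabla\log(p/q)$, and a theorem of Carmeli et al. (2010) shows that the embedding is injective. Stein's identity is a separate lemma. It is quoted for bounded domains, and for unbounded ones it is derived from decay of the density at infinity, which the hypotheses do not guarantee.

The shortest other route that we know writes the squared discrepancy as a double integral of the kernel against the score difference (Liu et al., 2016, Proposition 3.3; Barp et al., 2019, Proposition 1). The latter result is the closest to ours, and already needs only a first moment of the score difference. It assumes, however, that the kernel satisfies Stein's identity and is integrally strictly positive definite. To recover the original theorem, one must establish the closed form and derive both assumptions from the original hypotheses. Other treatments aim at greater generality. Qu and Vemuri (2025, Theorem 3.6) obtain a first-moment version on complete manifolds, in a development based on Bochner integrals and a global divergence theorem. Barp et al. (2024) use Schwartz distributions and stronger kernel conditions to handle alternatives without densities, which we do not consider.

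Our simplification is to leave the discrepancy uncomputed. It is a supremum, so one test function with positive expectation proves that it is positive, and the definition of universality supplies such a function. This removes the Hilbert space constructions, together with the theorems needed to invert them.

| | Original proof | Double integral proof | This paper |
|---|---|---|---|
| Object studied | RKHS-valued mean | closed form of the squared discrepancy | one scalar expectation |
| Stein's identity | quoted, or derived from decay | assumed, and used in both variables | proved on intervals, and used once |
| Universality enters through | an embedding theorem | integral strict positive definiteness | its definition |

The ingredients that remain are classical. Like both earlier proofs, we pass through the score difference identity, which Liu et al. (2016) credit to Ley and Swan (2013). Integration along coordinate lines appears in Hyvärinen (2005) and in the appendix of Chwialkowski et al. It is extended to general domains by Yu et al. (2020), who assume that the endpoint terms vanish. That integrability can replace decay goes back at least to Gaffney (1954); see Liu (2026) for a short account on $\mathbb R^d$. Approximating a continuous test function is how Gretton et al. (2012) prove separation for the maximum mean discrepancy.

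**Paper outline.** Section 2 defines the discrepancy and states the results, and Section 3 proves them. Section 4 examines the hypotheses through examples. The Appendix relaxes our conventions on smoothness and supports.

## 2 Discrepancy Definition: Operator and Separation

We first fix the setting and then state the two results.

### 2.1 The Stein Operator

Let $\Omega\subseteq\mathbb R^d$ be a connected open set. The probability densities $p$ and $q$ are positive and continuously differentiable on $\Omega$, tend to zero at every point of $\partial\Omega$, and vanish outside $\Omega$. This is the original setting, with smoothness and connectedness made explicit. The theorem is false without connectedness (Section 4). Throughout, $Z$ and $Z'$ are independent with density $q$, and
$$g=\nabla\log(p/q).$$

Let $k$ be a kernel on $\mathbb R^d$ with RKHS $\mathcal F$. It is *$C_0$-universal* if $\mathcal F$ is a uniformly dense subspace of $C_0(\mathbb R^d)$. In particular, the functions in $\mathcal F$ are then bounded. The Stein operator acts on $f\in\mathcal F^d$ by
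$$T_pf=\sum_{i=1}^d\big(f_i\,\partial_i\log p+\partial_if_i\big),$$
and the discrepancy is
$$S_p(Z)=\sup_{\|f\|<1}\mathbb E\,(T_pf)(Z).$$

The moment conditions involve derivatives of the kernel, so we assume as usual that $k$, $\partial_{x_i}k$ and $\partial_{x_i}\partial_{y_i}k$ are continuous on $\Omega\times\Omega$. Every $u\in\mathcal F$ is then $C^1$ on $\Omega$, the function $\partial_{x_i}k(x,\cdot)$ belongs to $\mathcal F$, and $\partial_iu(x)=\langle u,\partial_{x_i}k(x,\cdot)\rangle$ (Steinwart and Christmann, 2008, Lemma 4.34 and Corollary 4.36). Put
$$\xi_p(x)=\nabla\log p(x)\,k(x,\cdot)+\nabla_xk(x,\cdot),\qquad h_p(x,y)=\langle\xi_p(x),\xi_p(y)\rangle_{\mathcal F^d}.$$
Then $(T_pf)(x)=\langle f,\xi_p(x)\rangle$, and the Cauchy–Schwarz inequality gives
$$|(T_pf)(x)|\le\|f\|\sqrt{h_p(x,x)}.\tag{1}$$
The same definitions and bound apply with $q$ in place of $p$.

### 2.2 Closed Form and Separation

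We keep the numbering of the original paper. The first result is what makes the discrepancy computable. We include it for completeness, and do not use it to prove the second.

**Theorem 2.1.** *If $\mathbb E\sqrt{h_p(Z,Z)}<\infty$, then $S_p^2(Z)=\mathbb E\,h_p(Z,Z')$.*

The second result is the main theorem.

**Theorem 2.2.** *Let $k$ be $C_0$-universal, and suppose that*
$$\mathbb E\sqrt{h_q(Z,Z)}<\infty\qquad\text{and}\qquad\mathbb E\|g(Z)\|<\infty.$$
*Then $S_p(Z)$ is well defined, and it equals zero if and only if $p=q$.*

The original hypotheses are $\mathbb E\,h_q(Z,Z)<\infty$ and $\mathbb E\|g(Z)\|^2<\infty$. They imply ours by Jensen's inequality.

## 3 Proofs of the Results

The two proofs are independent. We omit the argument $Z$ inside expectations, and write $e_i$ for the $i$-th coordinate vector.

### 3.1 Closed Form

*Proof of Theorem 2.1.* By (1), the linear functional $L(f)=\mathbb E\,T_pf$ is bounded on $\mathcal F^d$. Hence $L=\langle\cdot,m\rangle$ for some $m$, which is the mean of $\xi_p(Z)$ in the weak sense. It follows that
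$$S_p^2(Z)=\|m\|^2=L(m)=\mathbb E\langle m,\xi_p(Z)\rangle=\mathbb E\,L(\xi_p(Z))=\mathbb E\,h_p(Z,Z').$$
The last step is Fubini's theorem, which applies because $|h_p(x,y)|\le\sqrt{h_p(x,x)}\sqrt{h_p(y,y)}$. ∎

### 3.2 Separation

*Proof of Theorem 2.2.* Fix $u\in\mathcal F$ and a coordinate $i$. On $\Omega$, the product rule gives
$$q\,T_p(ue_i)=\partial_i(qu)+q\,g_iu.$$
Both terms on the right are integrable: the first by (1), since it equals $q\,T_q(ue_i)$, and the second because $u$ is bounded.

The first term integrates to zero. Indeed, almost every line parallel to $e_i$ meets $\Omega$ in countably many disjoint open intervals, on whose union $qu$ and $\partial_i(qu)$ are integrable. On each interval $qu$ has a limit at both ends, since its derivative is integrable. The limit is zero at a finite end because $q$ vanishes on $\partial\Omega$, and at an infinite end because $qu$ is integrable. So $\partial_i(qu)$ has integral zero over each interval, and by Fubini's theorem over $\Omega$. Thus
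$$\mathbb E\,T_p(ue_i)=\mathbb E[g_iu].\tag{2}$$

If $p=q$, then $g=0$, and summing (2) over the coordinates gives $S_p(Z)=0$.

If $p\ne q$, then $p/q$ is not constant, since both densities have mass one. As $\Omega$ is connected, some $g_i$ is nonzero at a point, and hence of one strict sign on a ball. Take a continuous bump $\varphi$ supported in that ball, scaled so that $\mathbb E[g_i\varphi]=1$. Since $\mathbb E|g_i|<\infty$, universality provides $u\in\mathcal F$ with $\mathbb E|g_i(u-\varphi)|<1$. By (2),
$$\mathbb E\,T_p(ue_i)=1+\mathbb E[g_i(u-\varphi)]>0.$$
Scaling $u$ into the unit ball gives $S_p(Z)>0$. ∎

## 4 Examples

These examples show the role of the hypotheses. None is needed for the proofs above.

#### Disconnected support

Let $b(x)=30x^2(1-x)^2$ on $(0,1)$ and $b=0$ elsewhere. Set
$$p(x)=\tfrac12b(x)+\tfrac12b(x-2),\qquad q(x)=\tfrac13b(x)+\tfrac23b(x-2).$$
For a Gaussian kernel, $h_q(x,x)$ is $\|\nabla\log q(x)\|^2$ plus a constant, and here it has finite mean. Also $g=0$. Identity (2) does not use connectedness, so $S_p(Z)=0$ although $p\neq q$. This failure is known; see Zhang et al. (2022).

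#### Densities that do not decay

Let $d=3$, and let $\eta$ be smooth and supported in the unit ball, with $\eta(0)=1$. Take
$$q(x)\propto e^{-\|x\|^2}+\sum_{n\ge1}\eta\big(2^n(x-3ne_1)\big)^2.$$
The Fisher information $\int\|\nabla q\|^2/q$ is subadditive in $q$, and the $n$-th bump contributes $O(2^{-n})$. Hence $\mathbb E\,h_q(Z,Z)<\infty$ for a Gaussian kernel, yet $q$ does not tend to zero along the first axis. Our proof is unaffected, since it needs only almost every line.

#### Score differences that are not integrable

On the real line, the condition $\mathbb E|g|<\infty$ is exactly what is needed for the theorem to hold for every admissible kernel.

**Proposition 4.1.** *Let $\Omega=\mathbb R$ and $\mathbb E|g|=\infty$, so that $p\ne q$. There is a $C_0$-universal kernel for which $h_p$ and $h_q$ are bounded and $S_p(Z)=0$.*

*Proof.* Define $\Lambda\varphi=\mathbb E[g\varphi]$ on $C_c^\infty(\mathbb R)$. Its supremum over $\|\varphi\|_\infty\le1$ is $\mathbb E|g|=\infty$, so there are $\psi_n$ with $\Lambda\psi_n=1$ and $\|\psi_n\|_\infty\to0$. Every $\varphi$ is the uniform limit of $\varphi-(\Lambda\varphi)\psi_n\in\ker\Lambda$. Hence $\ker\Lambda$ contains a sequence that is dense in $C_0(\mathbb R)$.

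Multiply its terms by small positive constants to obtain $\varphi_1,\varphi_2,\dots$ such that $\varphi_n$, $\varphi_n'$, $T_p\varphi_n$ and $T_q\varphi_n$ are all bounded by $2^{-n}$ in absolute value. The kernel
$$k(x,y)=\sum_n\varphi_n(x)\varphi_n(y)$$
has the required continuous derivatives. Its RKHS consists of the sums $\sum_na_n\varphi_n$ with $a\in\ell^2$ (Steinwart and Christmann, 2008, Theorem 4.21), so $k$ is $C_0$-universal. The function $h_p(x,y)=\sum_nT_p\varphi_n(x)\,T_p\varphi_n(y)$ is bounded, and likewise $h_q$. Integration by parts gives $\mathbb E\,T_p\varphi_n=\Lambda\varphi_n=0$. By uniform convergence, $\mathbb E\,T_pf=0$ for every $f\in\mathcal F$. ∎

For standard normal $p$ and standard Cauchy $q$, we have $g(x)=-x+2x/(1+x^2)$. Then $\mathbb E|g|^s<\infty$ for all $0<s<1$, while $\mathbb E|g|=\infty$. No lower moment of $g$ can therefore replace the first in Theorem 2.2.

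## Appendix: Other Conventions

The original statement leaves some conventions implicit. We check that the proof of Theorem 2.2 also covers the other natural readings.

**The target expectation.** The original definition of $S_p$ subtracts $\int p\,T_pf$ and then drops this term as zero. Suppose these integrals exist for all $f\in\mathcal F^d$. Then each $\partial_i(pu)=p\,T_p(ue_i)$ is integrable, and the argument along lines, with $p$ in place of $q$, shows that they all vanish. The two definitions therefore agree.

**Universality.** One may instead define $C_0$-universality by requiring that $\mathcal F\subseteq C_0$ be dense in $L^2(\mu)$ for every probability measure $\mu$. The definitions are equivalent (Carmeli et al., 2010), but we do not need this. Taking $\mu$ with density proportional to $|g_i|q$ gives directly a function $u\in\mathcal F$ with $\mathbb E|g_i(u-\varphi)|<1$. The proof is also unchanged if $k$ is defined only on $\Omega$ and is universal for $C_0(\Omega)$.

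**Rougher densities.** Suppose that $p$ and $q$ are only differentiable, or only locally Lipschitz, on $\Omega$. On a compact interval, the fundamental theorem of calculus holds for Lipschitz functions, and for everywhere differentiable functions with integrable derivative (Rudin, 1987, Theorems 7.20 and 7.21). So (2) still holds.

A coordinate $i$ and a function $\varphi\in C_c(\Omega)$ with $\mathbb E[g_i\varphi]=1$ exist unless $g=0$ almost everywhere. In that case, within any box in $\Omega$, the function $\log(p/q)$ is constant on almost every segment parallel to an axis. By continuity it is constant on every such segment, and hence on the box. Connectedness then gives $p=q$.

**Different supports.** Suppose that $p$ and $q$ are continuous on $\mathbb R^d$, with positivity sets $\Omega_q\subseteq\Omega_p$, and that only $\Omega_p$ is assumed connected. The proof, applied on $\Omega_q$, shows that $S_p(Z)=0$ exactly when $q/p$ is locally constant there. In that case let $c>0$ be one of its values. The set $\{x\in\Omega_p:q(x)=cp(x)\}$ is nonempty, open and relatively closed, so it is all of $\Omega_p$. Normalisation gives $c=1$, and thus $p=q$.
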